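\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact and optimal goodness--of--fit tests for\\ stochastic frontier models with arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether inefficiency in a stochastic frontier model is half--normal, without specifying the frontier and without restricting the law of the noise, which may be skewed, heteroskedastic and dependent across firms. The test evaluates the empirical characteristic function at the complex zeros of the half--normal characteristic function, and its level is guaranteed at every sample size. For broad classes of noise densities we prove that these zeros carry all the local information in the model. As a result the test attains, in any chosen direction, the highest local power that a valid test can have. We also obtain an efficient estimator of mean inefficiency, a sharp threshold on the noise tail for local power to exist, and the exact exponential rate at which information disappears as normal noise grows. For exponential or gamma inefficiency and any positive noise density, no valid test has local power.
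\end{abstract}

\section{Introduction}

In the stochastic frontier model (SFM) of \citet{ALS} and \citet{MB}, the log--output of a firm with log--inputs $X$ is
\begin{equation}\label{SFM}
Y=\mu(X)+v-u,
\end{equation}
where $\mu$ is the frontier, $v$ is noise, and the inefficiency $u\ge0$ is independent of $(X,v)$. Measured efficiency depends on the law assumed for $u$, which is most often half--normal. One would like to test that law by itself, so that a rejection cannot be blamed on the noise or on the frontier.

Earlier work achieves this only in part. The tests of \citet{Lee}, \citet{WAS} and \citet{CW} address a parametric law for the composed error $v-u$. \citet{KM} need only symmetric noise, as do \citet{FSV} for estimation. Asymmetric noise has been handled through parametric families \citep{BDD,BH} or through panel data \citep{BG}. Our starting point is the paper of \citet{MP}. For exponential inefficiency, and for gamma inefficiency with shape two, they give an equation which the characteristic function (CF) of the composed error satisfies under every symmetric noise law. Their estimators and critical values still require a parametric noise model, so a rejection may be due to either component; see also \citet{PMAT}. They point out that the half--normal law calls for a different property of the CF.

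We show that the half--normal law has such a property, and that it does not even require symmetry. The half--normal CF vanishes at certain complex points, and adding independent noise cannot remove these zeros. Our main results are the following.
\begin{itemize}
\item[(a)] There is an explicit test of half--normality that is \emph{exact}: its size is at most $\alpha$ for every sample size, every frontier and every joint law of the noise terms (Theorems \ref{exact} and \ref{main}).
\item[(b)] For noise densities of Gaussian type, and for those with an exponential or heavier tail, the zeros generate \emph{all} moment conditions that are free of the noise (Theorem \ref{complete}). This determines the local power envelope of valid tests (Theorem \ref{envelope}).
\item[(c)] Under tail and identification conditions, the exact test attains this envelope without knowing the noise law, and mean inefficiency can be estimated efficiently at the rate $n^{-1/2}$ (Theorem \ref{main}).
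\item[(d)] When the noise happens to be normal with variance $\sigma_v^2$, the information about the half--normal scale $\sigma$ is $\exp\{-(R^2+o(1))\sigma_v^2/\sigma^2\}$ as $\sigma_v/\sigma\to\infty$, where $R^2\approx11.6$ (Theorem \ref{price}).
\end{itemize}

In statistical terms, the null model is a location mixture with unknown scale and unrestricted mixing law. The familiar results for such models are negative. The scale is estimable only at a logarithmic rate for the Gaussian kernel \citep{Mat,KS}, and the information is singular for Weibull mixtures \citep{Hahn}; see \citet{BLRH} for recent bounds with other kernels.

Several of our tools come from elsewhere. Recognizing a convolution factor by its zeros is an old device in image restoration \citep{Can,LB}. Removing a mixing law by moment conditions is the functional differencing of \citet{Bon}. Power envelopes with infinite--dimensional nuisance parameters are studied by \citet{CHS}. Result (b) is a spectral synthesis theorem in the sense of \citet{Sch}. For noise of Gaussian type it is a weighted version of a problem of \citet{NS}, whose general form has a negative answer \citep{BB}, and our proof uses the particular structure of the half--normal CF.

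Section \ref{sec2} constructs the test, establishes its optimality and treats gamma inefficiency. Section \ref{sec3} evaluates the information in the normal/half--normal case, and Section \ref{sec4} concludes. The two longer proofs are in Appendices \ref{appA} and \ref{appB}.

\section{Goodness--of--fit tests}\label{sec2}

Given data $(X_j,Y_j)$, $j=1,\dots,n$, choose any working frontier $\mu_0$ and form the residuals
\[
W_j=\mu_0(X_j)-Y_j=w_j+u_j,\qquad w_j=\mu_0(X_j)-\mu(X_j)-v_j .
\]
We call $w_j$ the noise. It includes any error in $\mu_0$.

Throughout, $\Phi$ is the standard normal distribution function, $\overline\Phi=1-\Phi$ and $\overline\Phi(z_\alpha)=\alpha$. We write $M_Z(z)=\E e^{zZ}$, which is the CF of $Z$ at $-iz$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{Tests for the composed error with half--normal inefficiency}

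Let $U$ have density $q(x)=q_0e^{-x^2/2}$, $x\ge0$, where $q_0=\sqrt{2/\pi}$. Fix $\Theta=[\sigma_L,\sigma_U]\subset(0,\infty)$. The null hypothesis is
\begin{equation}\label{null}
\begin{split}
\mathcal H_0:\ &W_j=w_j+\sigma U_j\text{ for some }\sigma\in\Theta,\text{ where }U_1,\dots,U_n\\
&\text{are i.i.d. copies of $U$, independent of }(w_1,\dots,w_n).
\end{split}
\end{equation}
The law of $(w_1,\dots,w_n)$ is arbitrary. A positive lower limit $\sigma_L$ is needed because every density is an $L^1$ limit of null densities as $\sigma\to0$.

The entire function $m(z)=M_U(z)=2e^{z^2/2}\Phi(z)$ satisfies
\begin{equation}\label{ode}
m'(z)=zm(z)+q_0,\qquad m(z)+m(-z)=2e^{z^2/2}.
\end{equation}
Integration by parts shows that $m'(z)=q_0\int_0^\infty xe^{zx-x^2/2}dx$ is $O(1/|z|)$ in each half--plane $\Re z\le s$. Hence
\begin{equation}\label{decay}
zm(z)\to-q_0\quad\text{as }|z|\to\infty,\ \Re z\le s .
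\end{equation}

\begin{lemma}\label{zeros}
The function $m$ has infinitely many zeros, and finitely many in each half--plane $\Re z\le s$. They are simple and non--real, and have positive real part. No two of them lie on the same ray from the origin.
\end{lemma}

\begin{proof}
Finiteness in half--planes follows from \eqref{decay}. If there were finitely many zeros in all, Hadamard's theorem would give $m=P_1e^{P_2}$ with polynomials $P_1,P_2$, which contradicts \eqref{decay}. At a zero, $m'=q_0$ by \eqref{ode}, so the zero is simple. Its real part is positive because $|m'(z)|<q_0$ when $\Re z\le0$ and $z\ne0$. It is not real because $m>0$ on $\mathbb R$.

Let $\zeta=x+iy$ be a zero. By \eqref{ode}, $2e^{(x^2-y^2)/2}=|m(-\zeta)|\le1$, so $y^2-x^2>1$. Thus $A(s)=s^{-1/2}e^{(y^2-x^2)s/2}$ has positive derivative on $[1,\infty)$. If $\sqrt S\zeta$ were another zero, with $S>1$, then $\Phi(\sqrt S\zeta)=\Phi(\zeta)$ would give $\int_1^SA(s)e^{-ixys}ds=0$. Integrating by parts,
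\[
A(S)e^{-ixyS}=A(1)e^{-ixy}+\int_1^SA'(s)e^{-ixys}ds .
\]
Since $xy\neq0$, the right side has modulus less than $A(S)$, a contradiction.
\end{proof}

List the zeros in the upper half--plane as $\zeta_1,\zeta_2,\dots$, with real parts $0<a_1\le a_2\le\cdots$. The remaining zeros are their conjugates. The tables of \citet{FCC} give
\[
\zeta_1\approx1.916+2.816i,\qquad \zeta_2\approx3.079+3.806i,\qquad \zeta_3\approx3.938+4.575i.
\]
No proof below uses these numerical values.

Let $\psi_J(x)\in\mathbb R^{2J}$ collect the real and imaginary parts of $e^{\zeta_1x},\dots,e^{\zeta_Jx}$. A real linear combination of its coordinates has the form
\begin{equation}\label{h}
h(x)=\Re\sum_{k=1}^Jc_ke^{\zeta_kx},\qquad c_k\in\mathbb C .
\end{equation}
The coordinates are linearly independent on $(0,\infty)$, so the least eigenvalue $\omega_J$ of $\E\psi_J(U)\psi_J(U)^\top$ is positive. Translation by $x$ multiplies $c_k$ by $e^{\zeta_kx}$. Therefore, for \emph{every} real $x$,
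\begin{equation}\label{identity}
\E h(x+U)=0,\qquad \E h(x+U)^2\ge\omega_J\sum_{k=1}^J|c_k|^2e^{2a_kx}.
\end{equation}

The first relation suggests a studentized mean of $h(W_j/\sigma)$. Its normal approximation can fail under arbitrary noise. However, the unobserved $w_j$ never exceeds the observed $W_j$, and this lets us bound the error of the approximation from the data. Put $\bar h(x)=\sum_{k}|c_k|\,m(4a_k)^{1/4}e^{a_kx}$ and
\begin{equation}\label{pvalue}
Z_h(t)=\frac{\sum_jh(W_j/t)}{\{\sum_jh(W_j/t)^2\}^{1/2}},\quad
L_h(t)=\frac{\sum_j\bar h(W_j/t)^4}{\{\sum_jh(W_j/t)^2\}^{2}},\quad
p_h(t)=\overline\Phi(Z_h(t))+2L_h(t)^{1/5}.
\end{equation}
We set $p_h(t)=1$ whenever it is undefined. To locate $\sigma$ we will also use
\begin{equation}\label{T}
T(t)=\Big|\sum_je^{\zeta_1W_j/t}\Big|^2\Big/\sum_je^{2a_1W_j/t}.
\end{equation}

\begin{thm}\label{exact}
Under $\mathcal H_0$, for every $n$, every $h$ of the form \eqref{h} and every $\alpha\in(0,1/2]$,
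\[
\PP\{p_h(\sigma)\le\alpha\}\le\alpha\qquad\text{and}\qquad\E T(\sigma)\le m(2a_1).
\]
\end{thm}

\begin{proof}
Take $\sigma=1$ and $h\not\equiv0$, and condition on $(w_1,\dots,w_n)$. The numerator of $T(1)$ has mean $m(2a_1)\sum_je^{2a_1w_j}$, and the denominator is at least $\sum_je^{2a_1w_j}$. This proves the second claim.

By \eqref{identity}, the variables $\xi_j=h(W_j)$ are independent and centered. Let
\[
Q=\sum_j\xi_j^2,\qquad V=\E Q>0,\qquad \eta^3=V^{-2}\sum_j\E\xi_j^4 .
\]
Minkowski's inequality and the monotonicity of $\bar h$ give $\E\xi_j^4\le\bar h(w_j)^4\le\bar h(W_j)^4$. Hence $L_h(1)\ge\eta^3(V/Q)^2$.

Suppose first that $\eta>\alpha$. Then $p_h(1)\le\alpha$ implies $L_h(1)\le\alpha^5$, and so $Q>V/\alpha$. By Markov's inequality this has probability at most $\alpha$.

Suppose next that $\eta\le\alpha$. By Chebyshev's inequality, $|Q/V-1|\le\eta$ except with probability at most $\eta$. On this event $L_h(1)\ge\eta^3/(1+\eta)^2\ge\eta^5$, so $p_h(1)\le\alpha$ implies $\overline\Phi(Z_h(1))\le\alpha-2\eta$. If $\alpha\le2\eta$ this is impossible and we are done. Otherwise it implies
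\[
V^{-1/2}\sum_j\xi_j\ge z_{\alpha-2\eta}\sqrt{1-\eta}.
\]
By the Cauchy--Schwarz inequality, $V^{-3/2}\sum_j\E|\xi_j|^3\le\eta^{3/2}\le3\eta/4$. The Berry--Esseen inequality for independent summands holds with a constant below one \citep{She}. Also $\overline\Phi(x\sqrt{1-\eta})\le\overline\Phi(x)+\eta/4$, because $x\Phi'(x)\le1/4$ and $-\frac12\log(1-\eta)\le\eta$. Altogether,
\[
\PP\{p_h(1)\le\alpha\}\le\eta+(\alpha-2\eta)+\eta/4+3\eta/4=\alpha. \qedhere
\]
\end{proof}

\subsection{The power envelope}

We next ask whether some other valid test could extract more from the data. Power is studied at noise laws that satisfy the following condition.
\begin{itemize}
\item[(C1)] The $w_j$ are i.i.d. with a positive density $g$, and either
\begin{itemize}
\item[(a)] $x^{-1}\log g(x)\to-r$ as $x\to+\infty$, for some $r\in[0,\infty)$; or
\item[(b)] $g$ is twice continuously differentiable and $0<b_1\le-(\log g)''\le b_2<\infty$. In this case we set $r=\infty$.
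\end{itemize}
\end{itemize}
Case (a) includes the Laplace, asymmetric Laplace, logistic and Student laws. Case (b) includes the normal and skew--normal laws.

Fix $\sigma$ and write $\widetilde W=w/\sigma+U$. Let $L^2$ be the space of real functions with $\|h\|^2=\E h(\widetilde W)^2<\infty$. The moment conditions that are free of the noise form the closed subspace
\[
\mathcal N=\{h\in L^2:\ \E[h(\widetilde W)\mid w]=0\text{ a.s.}\}.
\]
Call $\zeta_k$ \emph{admissible} if $\E e^{2a_kw/\sigma}<\infty$. This holds when $2a_k<r\sigma$ and fails when $2a_k>r\sigma$. The next theorem is proved in Appendix \ref{appA}.

\begin{thm}\label{complete}
Under {\rm(C1)}, $\mathcal N$ is the closed linear span of the real and imaginary parts of the functions $e^{\zeta_kx}$ with $\zeta_k$ admissible.
\end{thm}

Now consider local alternatives that keep the noise density $g$ but give $u/\sigma$ a density $q_n$ with
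\begin{equation}\label{local}
\int\big\{\sqrt n(\sqrt{q_n}-\sqrt q)-\tfrac12\rho\sqrt q\big\}^2dx\to0 .
\end{equation}
The direction $\rho$ may be any function with $\E\rho(U)=0$ and $\E\rho(U)^2<\infty$. A change of scale has direction $\rho_0(x)=x^2-1$, and the truncated normal alternative has direction $x-q_0$.

Let $s_\rho(\widetilde W)=\E[\rho(U)\mid\widetilde W]$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Define
\begin{equation}\label{Delta}
I=\|\Pi s_{\rho_0}\|^2,\qquad \Delta(\rho)=\min_{\beta\in\mathbb R}\|\Pi s_\rho-\beta\,\Pi s_{\rho_0}\| .
\end{equation}
Theorem \ref{complete} makes these quantities computable. Let $\Sigma=\E\psi_J(\widetilde W)\psi_J(\widetilde W)^\top$ and $d_\rho=\E[\rho(U)\psi_J(\widetilde W)]$. Then $d_\rho^\top\Sigma^{-1}\psi_J$ converges to $\Pi s_\rho$ as $J$ increases to the number of admissible zeros. Since $m'(\zeta_k)=q_0$, the coordinates of $d_\rho$ are the real and imaginary parts of
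\begin{equation}\label{d}
\E[\rho(U)e^{\zeta_kU}]\,M_w(\zeta_k/\sigma)
=q_0^{-1}\,\E[\rho(U)e^{\zeta_kU}]\;\E[\widetilde We^{\zeta_k\widetilde W}].
\end{equation}

\begin{thm}\label{envelope}
Assume {\rm(C1)} and let $\sigma$ be interior to $\Theta$. Consider any tests based on $W_1,\dots,W_n$ that have level $\alpha$ under $\mathcal H_0$ for all i.i.d. noise laws. The upper limit of their power against \eqref{local} is at most $\overline\Phi(z_\alpha-\Delta(\rho))$.
\end{thm}

\begin{proof}
Let $\beta\in\mathbb R$ and let $\pi$ be bounded with $\E\pi(w)=0$. The scale $\sigma(1+\beta/\sqrt n)$ and the noise density $g(1+\pi/\sqrt n)$ satisfy $\mathcal H_0$ for large $n$.

Differentiability in quadratic mean passes from $(w,u)$ to $w+u$, with the score replaced by its conditional expectation, and it implies local asymptotic normality \citep[Lemmas 25.34 and 25.14]{vdV}. Thus the null sequence has score $s=\beta s_{\rho_0}+\E[\pi(w)\mid\widetilde W]$, and the alternative has score $s_\rho$. By the Neyman--Pearson lemma, the limiting power is at most $\overline\Phi(z_\alpha-\|s_\rho-s\|)$.

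A centered function is orthogonal to all the functions $\E[\pi(w)\mid\widetilde W]$ exactly when it lies in $\mathcal N$. Hence the infimum of $\|s_\rho-s\|$ over $\beta$ and $\pi$ is $\Delta(\rho)$.
\end{proof}

The same description of the nuisance scores shows that $I/\sigma^2$ is the semiparametric information for $\sigma$.

\subsection{Estimation and the optimal test}

Fix a direction $\rho$. Choose integers $J_n\to\infty$ so slowly that
\begin{equation}\label{Jn}
\log J_n+\log(1+1/\omega_{J_n})+\max_{k\le J_n}|\zeta_k|^2=o(\log n).
\end{equation}
This choice does not involve the noise. For $n\geq3$, split the data into a pilot sample of size $n_0=\lfloor\sqrt n\rfloor$ and a main sample of size $N=n-n_0$, and proceed as follows.

\begin{itemize}
\item[(T1)] Let $\check\sigma$ minimize $|\sum_{j\le n_0}e^{\zeta_1W_j/t}|$ over $t\in\Theta$. Put $\widehat r=\log n_0/\max_{j\le n_0}W_j$, and let $J$ be the largest integer in $[1,J_n]$ with $2a_J<\widehat r\check\sigma$.
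\item[(T2)] Estimate $\Sigma$, $d_\rho$ and $d_0:=d_{\rho_0}$ by replacing expectations over $\widetilde W$ with averages over $W_j/\check\sigma$, $j\le n_0$. For $d_\rho$ and $d_0$ use the right side of \eqref{d}. Put
\[
\widehat h=(\widehat d_\rho-\widehat\beta\,\widehat d_0)^\top\widehat\Sigma^{-1}\psi_J,\qquad
\widehat\beta=\frac{\widehat d_0^\top\widehat\Sigma^{-1}\widehat d_\rho}{\widehat d_0^\top\widehat\Sigma^{-1}\widehat d_0}.
\]
If any of these quantities is undefined, put $\widehat h=0$.
\item[(T3)] Compute \eqref{pvalue} and \eqref{T} from the main sample. Let $\mathcal C_n=\{t\in\Theta:T(t)\le m(2a_1)\log n\}$, and reject $\mathcal H_0$ if
\[
\frac1{\log n}+\sup_{t\in\mathcal C_n}p_{\widehat h}(t)\le\alpha ,
\]
where the supremum over an empty set is zero.
\end{itemize}

Step (T3) is the device of \citet{BeBo}. To estimate $\sigma$, let $\widetilde\sigma$ be the analogue of $\check\sigma$ in the main sample, and put
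\[
\bar\psi(t)=\frac1N\sum_{j>n_0}\psi_J(W_j/t),\qquad
\widehat\sigma=\widetilde\sigma\bigg\{1+\frac{\widehat d_0^\top\widehat\Sigma^{-1}\bar\psi(\widetilde\sigma)}{\widehat d_0^\top\widehat\Sigma^{-1}\widehat d_0}\bigg\}.
\]
Mean inefficiency is then estimated by $q_0\widehat\sigma$. Optimality requires two further conditions.
\begin{itemize}
\item[(C2)] $r\sigma>2a_1$, and $r\sigma\ne2a_k$ for all $k$.
\item[(C3)] $r\sigma_L>a_1$, and $M_w(\zeta_1/t)\ne0$ for all $t\in\Theta$.
\end{itemize}
The second part of (C3) is an identification condition. Some such condition is needed, since the noise could itself contain a half--normal summand. It holds for every infinitely divisible noise law, because $M_w$ is then an exponential throughout its strip of convergence.

\begin{thm}\label{main}
Let $\alpha\in(0,1/2]$.
\begin{itemize}
\item[\rm(i)] For every $n\ge3$ and every law in $\mathcal H_0$, the test {\rm(T1)--(T3)} rejects with probability at most $\alpha$.
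\item[\rm(ii)] If {\rm(C1)--(C3)} hold and $\Delta(\rho)>0$, its power against \eqref{local} converges to $\overline\Phi(z_\alpha-\Delta(\rho))$, the bound of Theorem \ref{envelope}.
\item[\rm(iii)] Under $\mathcal H_0$ and {\rm(C1)--(C3)}, we have $I>0$, and $\sqrt n(\widehat\sigma-\sigma)$ is asymptotically normal with mean zero and variance $\sigma^2/I$. For $\sigma$ interior to $\Theta$, the estimator is regular and semiparametrically efficient.
\item[\rm(iv)] Suppose that the $W_j$ are i.i.d., that $M_W(s)<\infty$ for some $s>a_1/\sigma_L$, and that $M_W(\zeta_1/t)\ne0$ for all $t\in\Theta$. Then the power tends to one.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{appB}.

\begin{rem}\label{threshold}
If $r\sigma<2a_1\approx3.83$, no zero is admissible, and no valid test has local power above $\alpha$ in any direction. This covers all Student noise laws. Under (C2) and (C3), by contrast, the truncated normal alternative is detectable. Indeed,
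\begin{equation}\label{two}
\E[\rho_0(U)e^{\zeta_kU}]=q_0\zeta_k,\qquad \E[(U-q_0)e^{\zeta_kU}]=q_0,
\end{equation}
and these numbers are linearly independent over $\mathbb R$, so $\Delta>0$ by \eqref{d}. In terms of the standard deviation $\sigma_v$ of the noise, the threshold is $\sigma/\sigma_v\approx2.71$ for Laplace noise and $\sigma/\sigma_v\approx2.11$ for logistic noise.
\end{rem}

\begin{rem}\label{fitted}
The working frontier may be replaced by a fit $\widehat\mu$ computed from an independent group of firms. Part (i) is unaffected, as one sees by conditioning on the fit. Parts (ii) and (iii) also persist if the firms are i.i.d., the extra group has size $o(n)$, and $\sup|\widehat\mu-\mu_0|=O_P(n^{-\epsilon})$ for some $\epsilon>0$. The argument is at the end of Appendix \ref{appB}. The limit $\mu_0$ need not be the true frontier.
\end{rem}

\subsection{Tests for the composed error with gamma inefficiency}

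The gamma transform $(1-z)^{-\kappa}$ has no zeros. The next result shows that the identities of \citet{MP} have no counterpart once the noise is unrestricted.

\begin{proposition}\label{gamma}
In \eqref{null}, let $U$ instead be gamma with unit scale and any fixed shape $\kappa>0$. At every i.i.d. noise law with a positive density, $\mathcal N=\{0\}$. Consequently the information for $\sigma$ is zero, and level--$\alpha$ tests have limiting power at most $\alpha$ against every alternative \eqref{local}.
\end{proposition}

\begin{proof}
Take $\sigma=1$ and $h\in\mathcal N$. Restricting $w$ to $[A-2,A-1]$ shows that the density of $W$ is at least $c_Ae^{-1.1x}$ on $[A,\infty)$. By the Cauchy--Schwarz inequality, $\int_A^\infty|h(x)|e^{-0.6x}dx<\infty$ for every real $A$.

For almost every $w$ we have $\int_w^\infty h(x)e^{-x}(x-w)^{\kappa-1}dx=0$. Choose an integer $l>\kappa$, multiply by $(w-y)^{l-\kappa-1}$, and integrate over $w>y$. Fubini's theorem gives $\int_y^\infty h(x)e^{-x}(x-y)^{l-1}dx=0$ for all $y$. Differentiating $l$ times gives $h=0$ almost everywhere. The remaining claims follow from the proof of Theorem \ref{envelope} with $\beta=0$.
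\end{proof}

\section{The normal/half--normal case}\label{sec3}

Normal noise satisfies (C1)--(C3) for every $\Theta$, and all zeros are admissible. We now determine how much information remains in this standard model when nothing is assumed about the noise. Let $\tau=\sigma_v/\sigma$, where $\sigma_v^2$ is the variance of $w$. Let $\zeta$ be a zero of $m$ of least modulus $R$. Numerically, $R^2=|\zeta_1|^2\approx11.60$.

\begin{thm}\label{price}
For normal noise and every fixed direction $\rho$,
\[
\lim_{\tau\to\infty}\frac{\log I}{\tau^2}=-R^2,\qquad
\limsup_{\tau\to\infty}\frac{\log\Delta(\rho)^2}{\tau^2}\le-R^2 .
\]
The second ratio converges to $-R^2$ if $\zeta^{-1}\E[\rho(U)e^{\zeta U}]$ is not real. In particular, this holds for the truncated normal alternative.
\end{thm}

\begin{proof}
Take $\sigma=1$ and $\E w=0$, and let $a=\Re\zeta$. The real and imaginary parts of $e^{\zeta x}$ lie in $\mathcal N$. Hence
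\[
\|\Pi s_\rho\|^2\ge\frac{|\E[\rho(U)e^{\zeta W}]|^2}{\E e^{2aW}}
=\frac{|\E[\rho(U)e^{\zeta U}]|^2}{m(2a)}\,e^{-R^2\tau^2}.
\]
Applying this to $\rho_0$ and to $\rho-\beta\rho_0$, and using \eqref{two}, gives both lower bounds.

For the upper bounds, let $\mathcal A$ be the operator on the complex space $L^2(q)$ that sends a function to its antiderivative with mean zero. Let $e_l$ be the orthonormal Hermite polynomials. Both $(e_{2l})$ and $(e_{2l+1})$ are orthonormal bases of $L^2(q)$, and $\int_0^xe_{2l}=e_{2l+1}(x)/\sqrt{2l+1}$. Thus $\mathcal A$ is compact. An eigenfunction with eigenvalue $1/z$ must be a multiple of $e^{zx}$ with mean zero, so $m(z)=0$. The spectral radius of $\mathcal A$ is therefore $1/R$. For each $R_1\in(0,R)$ there is then a constant $C$ with $\|\mathcal A^l\|\le CR_1^{-l}$ for all $l$.

Let $h$ have the form \eqref{h} and put $h_\tau(x)=\E h(w+x)$. This function and all its derivatives again have the form \eqref{h}, so they have mean zero under $q$. Consequently $h_\tau=\mathcal A^lh_\tau^{(l)}$ for every $l$. Gaussian integration by parts gives
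\[
h_\tau^{(l)}(x)=\sqrt{l!}\,\tau^{-l}\,\E[h(w+x)e_l(w/\tau)],
\qquad\text{so}\qquad \E h_\tau^{(l)}(U)^2\le l!\,\tau^{-2l}\|h\|^2 .
\]
It follows that
\[
\{\E[h(W)\rho(U)]\}^2=\{\E[h_\tau(U)\rho(U)]\}^2\le C\,\E\rho(U)^2\,\frac{l!}{(R_1^2\tau^2)^l}\,\|h\|^2 .
\]
By Theorem \ref{complete}, these functions $h$ are dense in $\mathcal N$. Taking $l=\lfloor R_1^2\tau^2\rfloor$ and using Stirling's formula, we obtain $\|\Pi s_\rho\|^2\le C\,\E\rho(U)^2\,\tau e^{-R_1^2\tau^2}$ for large $\tau$. Now let $R_1\uparrow R$.
\end{proof}

For comparison, if the noise is known to be symmetric, $\sigma$ can be estimated from the third cumulant. At normal noise, the relative asymptotic variance of that estimator is of order $\tau^6$. Symmetry therefore turns an exponential cost in the noise level into a polynomial one.

\section{Conclusions}\label{sec4}

The half--normal specification can be tested from one cross section, with a level that depends on neither the noise law nor the frontier. Under (C1), all locally testable implications of the model come from the zeros of the half--normal CF. Under (C2) and (C3) as well, one exact test uses them optimally. Exponential and gamma inefficiency behave in the opposite way: for them, some restriction on the noise is indispensable for local power.

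These results describe what is possible in principle, and the test is not meant for small samples. Part of the difficulty is intrinsic, as Theorem \ref{price} shows. Part is not: the correction in \eqref{pvalue} involves $m(4a_1)\approx10^{13}$, and we have made no attempt to reduce it. A sharper finite--sample calibration would be useful. It also remains open whether Theorem \ref{complete} holds for all positive noise densities, for instance those with tails strictly between the exponential and the Gaussian.

\section*{Appendices}
\appendix

\section{Proof of Theorem \ref{complete}}\label{appA}

Take $\sigma=1$. Let $f$ be the density of $W=w+U$, which is positive and continuous. By \eqref{identity}, the closed span in the theorem is contained in $\mathcal N$. We prove the reverse inclusion.

\subsection*{Case (a)}

Let $h\in\mathcal N$ and $s=r+1$. Since $f(x)\ge\int_0^1g(x-y)q(y)dy\ge ce^{-sx}$ for large $x$, the Cauchy--Schwarz inequality gives $\int_A^\infty|h(x)|e^{-sx}dx<\infty$ for every real $A$. Fix $A$ and define
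\[
h_A(x)=h(x+A)\mathbf 1\{x>0\},\quad H(z)=\int_0^\infty h_A(x)e^{-zx}dx,\quad k(x)=\int_0^\infty h_A(x+y)q(y)dy .
\]
The function $H$ is bounded on $\Re z\ge s$. Because $h\in\mathcal N$ and $g>0$, we have $k=0$ almost everywhere on $(0,\infty)$. Fubini's theorem therefore gives, for $\Re z\ge s$,
\[
H(z)m(z)=B(z):=\int_0^\infty k(-y)e^{zy}dy,\qquad k(-y)=q_0\int_0^\infty h_A(x)e^{-(x+y)^2/2}dx .
\]
For $y\ge0$, both $k(-y)$ and its derivative are $O((1+y)e^{-y^2/2})$. So $B$ is entire, and $B(z)=O(1/|z|)$ on $\Re z\le s$.

By \eqref{decay} and Lemma \ref{zeros}, $H=B/m$ extends to a meromorphic function that is bounded near infinity and has finitely many poles. These poles are simple and lie at zeros of $m$. Also $H(z)\to0$ along the positive axis. By Liouville's theorem, $H$ is a finite linear combination of terms $1/(z-\zeta)$ with $m(\zeta)=0$.

Thus $h$ agrees almost everywhere on $(A,\infty)$ with a function of the form \eqref{h}. By linear independence, its coefficients do not depend on $A$. Finally, $\|h\|<\infty$ and the second relation in \eqref{identity} show that $c_k=0$ unless $\zeta_k$ is admissible.

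\subsection*{Case (b)}

All zeros are now admissible. Let $h\in\mathcal N$ be orthogonal to the span. We must show that $h=0$. By translation we may assume $\E w=0$. We write $z=x+iy$, and integrals over subsets of $\mathbb C$ are with respect to area.

\medskip\noindent\emph{Step 1: an equivalent norm.}
By the Cram\'er--Rao and Brascamp--Lieb inequalities, each exponential tilt of $g$ has variance in $[1/b_2,1/b_1]$. Each tilt of $q$ is a truncated normal law, with variance at most one. Hence $(\log M_W)''\asymp1$ on $\mathbb R$.

Given $\xi\in\mathbb R$, choose $s$ with $(\log M_W)'(s)=\xi$. The function $x\mapsto x\xi-\log M_W(x)$ is maximal at $s$ and has curvature of order one. So
\[
\int_{\mathbb R}\frac{e^{2x\xi}}{M_W(2x)}dx\asymp\frac{e^{s\xi}}{M_W(s)} .
\]
The density $e^{sx}f(x)/M_W(s)$ is log--concave, with mean $\xi$ and variance of order one. A log--concave density with unit variance takes a value in $[1/8,1]$ at its mean \citep[Lemma 5.5]{LV}. Thus $e^{s\xi}/M_W(s)\asymp1/f(\xi)$.

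For a complex function $k$ with $\E|k(W)|^2<\infty$, define the entire function $\widetilde k(z)=\E[k(W)e^{zW}]$. Plancherel's theorem in the variable $y$ now gives
\begin{equation}\label{norm}
\int_{\mathbb C}\frac{|\widetilde k(z)|^2}{M_W(2x)}
=2\pi\int_{\mathbb R}|k(\xi)|^2f(\xi)^2\int_{\mathbb R}\frac{e^{2x\xi}}{M_W(2x)}dx\,d\xi
\asymp\E|k(W)|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: reduction to polynomial approximation.}
Fix $b\in(0,1/b_2)$. The function $\widetilde h$ vanishes at every zero of $m$, and these zeros are simple. So $\widetilde h(z)=m(z)e^{bz^2/2}F(z)$ with $F$ entire. Put
\[
K(x)=\log M_w(x)-\frac{bx^2}2,\qquad
\Omega(z)=\frac{|e^{bz^2/2}|^2}{M_W(2x)}=\frac{e^{-b|z|^2-K(2x)}}{m(2x)} .
\]
Then $K(0)=K'(0)=0$ and $0\le K''\le1/b_1$. By \eqref{norm}, $\int|Fm|^2\Omega<\infty$.

For a polynomial $P$, the function $P(z)e^{bz^2/2}$ equals $\int e^{zx}\nu_P(x)dx$, where $\nu_P$ is a polynomial times $e^{-x^2/(2b)}$. The ratio $\nu_P/g$ is bounded, because $1/b>b_2$. The function $h_P(W)=\E[(\nu_P/g)(w)\mid W]$ is orthogonal to $\mathcal N$, and $\widetilde h_P(z)=m(z)e^{bz^2/2}P(z)$. Therefore
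\begin{equation}\label{reduce}
\|h\|^2\le\E|h(W)-h_P(W)|^2\le C\int_{\mathbb C}|F-P|^2|m|^2\Omega .
\end{equation}
It remains to make the right side arbitrarily small.

\medskip\noindent\emph{Step 3: removing the zeros from the weight.}
Let $m_*(z)=|m(z)|+(1+|z|)^{-1}$. Given $z_0\in\mathbb C$, put $d=1+|z_0|$ and $\chi(\xi)=m(z_0+\xi/d)/m_*(z_0)$ for complex $|\xi|<1$. By \eqref{ode},
\[
\chi'(\xi)=\frac{z_0+\xi/d}{d}\,\chi(\xi)+q_0(1-|\chi(0)|),\qquad |\chi(0)|\le1 .
\]
The coefficient of $\chi$ has modulus at most one. By Gronwall's inequality, the functions $\chi$ are bounded uniformly in $z_0$, so they form a normal family. The differential equation also shows that no locally uniform limit of them vanishes identically.

Each member of the closure of this family is thus bounded away from zero on some closed annulus centered at the origin, and so are all nearby members. By compactness, finitely many annuli suffice. The mean value property on these annuli gives $|G(0)|^2\le C\int_{|\xi|<1}|G\chi|^2$ for all holomorphic $G$, with $C$ independent of $z_0$.

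Since $|\nabla\log\Omega(z)|\le C(1+|z|)$, the weight $\Omega$ changes by a bounded factor on the disc $|z-z_0|<1/d$. Taking $G(\xi)=F(z_0+\xi/d)$, we get
\begin{equation}\label{point}
|F(z_0)|^2m_*(z_0)^2\Omega(z_0)\le Cd^2\int_{|z-z_0|<1/d}|Fm|^2\Omega .
\end{equation}
On this disc $1+|z|\asymp d$. Integrating \eqref{point} over $z_0$ and using Fubini's theorem gives $\int|F|^2m_*^2\Omega<\infty$.

\medskip\noindent\emph{Step 4: the new weight decreases along rays.}
For $x<0$, \eqref{decay} gives $m_*(z)\asymp(1+|z|)^{-1}$ and $m(2x)\asymp(1+|x|)^{-1}$. For $x\ge0$, \eqref{ode} and \eqref{decay} give $m_*(z)\asymp|e^{z^2/2}|+(1+|z|)^{-1}$ and $m(2x)\asymp e^{2x^2}$. Hence $m_*^2\Omega\asymp\Lambda$, where
\[
\Lambda(z)=e^{-b|z|^2-K(2x)}\times
\begin{cases}
e^{-|z|^2}+e^{-2x^2}(1+|z|)^{-2},&x\ge0,\\
(1+|x|)(1+|z|)^{-2},&x<0.
\end{cases}
\]
Both factors are nonincreasing along each ray from the origin.

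Let $\mathcal F$ be the Hilbert space of entire functions in $L^2(\Lambda)$. It contains $F$ and all polynomials, and its point evaluations are continuous. Write $F_\lambda(z)=F(\lambda z)$. For $0<\theta<1$, a change of variable gives $\|F_\theta\|_{\mathcal F}\le\theta^{-1}\|F\|_{\mathcal F}$. Since also $F_\theta\to F$ pointwise, $F_\theta\to F$ weakly as $\theta\uparrow1$.

\medskip\noindent\emph{Step 5: continuation in the dilation parameter.}
With $x_+=\max(x,0)$, let
\[
\Psi(z)=b|z|^2+K(2x)+\min(|z|^2,2x_+^2).
\]
Then $(1+|z|)^{-2}e^{-\Psi}\le\Lambda\le2e^{-\Psi}$, so \eqref{point} gives $|F(z)|^2\le C(1+|z|)^4e^{\Psi(z)}$. The function $\Psi$ is locally Lipschitz, with $|\nabla\Psi(z)|\le C|z|$. Moreover $\Psi(z)-\Psi(\theta z)\ge b(1-\theta^2)|z|^2$ for $0\le\theta<1$. Thus, for complex $|\lambda|\le1$,
\[
|F(\lambda z)|^2\Lambda(z)\le C(1+|z|)^4\exp\big[-\{b(1-\theta^2)-C|\lambda-\theta|\}|z|^2\big].
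\]

Let $G\in\mathcal F$ be orthogonal to all polynomials. By the last bound, $\lambda\mapsto\langle F_\lambda,G\rangle_{\mathcal F}$ is holomorphic on a connected neighborhood of $[0,1)$ and may be differentiated under the integral. Its $l$th derivative at zero is $F^{(l)}(0)\langle z^l,G\rangle_{\mathcal F}=0$. So it vanishes on $[0,1)$, and Step 4 gives $\langle F,G\rangle_{\mathcal F}=0$.

Hence $F$ is a limit of polynomials in $\mathcal F$. Since $|m|^2\Omega\le C\Lambda$, \eqref{reduce} gives $h=0$. \qed

\section{Proof of Theorem \ref{main}}\label{appB}

\noindent\emph{Part (i).}
If $\alpha<1/\log n$, the test never rejects. Otherwise condition on all the $w_j$ and on the pilot sample, which fixes $\widehat h$. Rejection requires $\sigma\notin\mathcal C_n$ or $p_{\widehat h}(\sigma)\le\alpha-1/\log n$. By Theorem \ref{exact} and Markov's inequality, these events have probabilities at most $1/\log n$ and $\alpha-1/\log n$.

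\medskip\noindent\emph{Part (iv).}
For nonnegative $x_j$ and $0<\gamma\le1$,
\begin{equation}\label{lp}
N^{-2}\sum_jx_j^2\le N^{-2\gamma/(1+\gamma)}\Big(N^{-1}\sum_jx_j^{1+\gamma}\Big)^{2/(1+\gamma)} .
\end{equation}
Let $D_n(t)=N^{-1}\sum_{j>n_0}e^{\zeta_1W_j/t}$ and $D(t)=M_W(\zeta_1/t)$. For $t\in\mathcal C_n$,
\begin{equation}\label{inC}
|D_n(t)|^2\le m(2a_1)\frac{\log n}{N^2}\sum_{j>n_0}e^{2a_1W_j/t}.
\end{equation}
On $\Theta$ we have $e^{a_1W_j/t}\le1+e^{a_1W_j/\sigma_L}$, and this bound has a finite moment of some order above one. By \eqref{lp}, the right side of \eqref{inC} tends to zero in probability, uniformly on $\Theta$. By the uniform law of large numbers, $D_n\to D$ uniformly. Since $D$ is continuous and has no zero, $\mathcal C_n$ is empty with probability tending to one.

\medskip\noindent\emph{Parts (ii) and (iii).}
Take $\sigma=1$. We first work under the null law with noise density $g$.

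\medskip\noindent\emph{Step 1: locating the scale.}
By Lemma \ref{zeros} and (C3), $D(t)=m(\zeta_1/t)M_w(\zeta_1/t)$ vanishes on $\Theta$ only at $t=1$, and $D'(1)\ne0$. So $|D(t)|\ge2c|t-1|$ on $\Theta$. The uniform law of large numbers applies to $D_n'$. Hence, with probability tending to one,
\[
|D_n(t)-D_n(1)|\ge c|t-1|\qquad\text{for all }t\in\Theta .
\]
By (C2), $D_n(1)=O_P(n^{-1/2})$. It follows that $\widetilde\sigma-1=O_P(n^{-1/2})$, and likewise $\check\sigma-1=O_P(n^{-1/4})$.

The right side of \eqref{inC} is uniformly $o_P(1)$, as in part (iv), so $\mathcal C_n$ shrinks to the point $1$. On a small fixed neighborhood of $1$, that right side is $O_P(n^{-1}\log n)$ by (C2). Therefore
\begin{equation}\label{radius}
\PP(1\in\mathcal C_n)\to1,\qquad \sup_{t\in\mathcal C_n}|t-1|=O_P\big(\sqrt{\log n/n}\big).
\end{equation}

\medskip\noindent\emph{Step 2: the number of zeros.}
In case (a), $x^{-1}\log\PP(W>x)\to-r$. The lower bound follows from $W\ge w$ and the upper bound from Chernoff's inequality. Thus $\widehat r\to r$ in probability. By (C2), $J$ equals the number of admissible zeros with probability tending to one.

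In case (b), $W$ is sub--Gaussian, so $1/\widehat r=O_P((\log n)^{-1/2})$. By \eqref{Jn}, $J=J_n$ with probability tending to one. In both cases we may therefore treat $J$ as nonrandom.

\medskip\noindent\emph{Step 3: the coefficients.}
For a small fixed $\gamma>0$, let
\[
H(x)=\sup_{|t-1|\le\gamma}\ \max_{0\le l\le2}\big|\partial_t^l\psi_J(x/t)\big| ,
\]
where $|\cdot|$ is the Euclidean norm. Then $\E H(W)^{2+2\gamma}\le n^{o(1)}$. In case (a) this holds because $J$ is fixed and $2a_J<r$. In case (b) it follows from \eqref{Jn} and the bound $M_W(s)\le e^{C(1+s^2)}$.

By \eqref{identity}, the least eigenvalue of $\Sigma$ is at least $\omega_J\PP(w\ge0)$. Consequently the norms of $\Sigma$, $\Sigma^{-1}$, $d_\rho$ and $d_0$ are at most $n^{o(1)}$. So are $m(4a_J)$ and the numbers $|\E\rho(U)e^{\zeta_kU}|$, $k\le J$. The quantity $d_0^\top\Sigma^{-1}d_0$ is nondecreasing in $J$. It is positive for $J=1$ by \eqref{d}, \eqref{two} and (C3). In particular $I>0$.

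The entries of $\psi_J(x/t)\psi_J(x/t)^\top$ and their $t$--derivatives are bounded by $CH(x)^2$. The functions $(x/t)e^{\zeta_kx/t}$ and their $t$--derivatives are bounded by $CH(x)$. For independent centered variables, $\E|\sum\xi_j|^{1+\gamma}\le2\sum\E|\xi_j|^{1+\gamma}$ \citep{vBE}. Apply this inequality at $t=1$, and use the mean value theorem between $1$ and $\check\sigma$. This shows that $\widehat\Sigma$, $\widehat d_\rho$ and $\widehat d_0$ have errors $O_P(n^{-\epsilon})$. Here and below, $\epsilon>0$ may decrease from line to line.

Write $\widehat h=\widehat\kappa^\top\psi_J$, and let $h_J=\kappa^\top\psi_J$ be its population version. We have shown that
\begin{equation}\label{coef}
|\kappa|\le n^{o(1)},\qquad|\widehat\kappa-\kappa|=O_P(n^{-\epsilon}),\qquad\text{and by construction}\quad\kappa^\top d_0=0 .
\end{equation}
By Theorem \ref{complete}, $h_J$ converges in $L^2$ to the function $h_*=\Pi s_\rho-\beta\,\Pi s_{\rho_0}$ that attains the minimum in \eqref{Delta}. This function satisfies $\|h_*\|^2=\langle h_*,s_\rho\rangle=\Delta(\rho)^2$.

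\medskip\noindent\emph{Step 4: expansions.}
By \eqref{d} and \eqref{two}, the mean of $\partial_t\psi_J(W/t)$ at $t=1$ is $-d_0$. Taylor's formula and the moment bound on $H$ give
\begin{equation}\label{taylor}
\sqrt N\,\bar\psi(t)=\sqrt N\,\bar\psi(1)-\sqrt N(t-1)d_0+O_P(n^{-\epsilon}),
\end{equation}
uniformly over $|t-1|\le n^{-1/2}\log n$. Combine this with \eqref{coef}, and apply the bounds of Step 3 to the main sample. Uniformly over the same range,
\[
\frac1{\sqrt N}\sum_{j>n_0}\widehat h(W_j/t)=\frac1{\sqrt N}\sum_{j>n_0}h_*(W_j)+o_P(1),\qquad
\frac1N\sum_{j>n_0}\widehat h(W_j/t)^2=\Delta(\rho)^2+o_P(1).
\]
The function $\bar h$ associated with $\widehat h$ satisfies $\bar h(x/t)\le|\widehat\kappa|\,m(4a_J)^{1/4}H(x)$. If $\Delta(\rho)>0$, then \eqref{lp} with $x_j=H(W_j)^2$ gives $L_{\widehat h}(t)=o_P(1)$ uniformly. By \eqref{radius}, the quantity compared with $\alpha$ in (T3) therefore equals
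\[
\overline\Phi(S_n)+o_P(1),\qquad S_n=\frac1{\Delta(\rho)\sqrt n}\sum_{j=1}^nh_*(W_j).
\]
The alternatives \eqref{local} are contiguous, so this expansion holds under them too. By Le Cam's third lemma, $S_n$ is then asymptotically normal with mean $\Delta(\rho)$ and variance one. This proves (ii).

Applying \eqref{taylor} at $t=\widetilde\sigma$ gives in the same way
\[
\sqrt n(\widehat\sigma-1)=\frac1{I\sqrt n}\sum_{j=1}^n(\Pi s_{\rho_0})(W_j)+o_P(1).
\]
The function $I^{-1}\Pi s_{\rho_0}$ is the efficient influence function, and an estimator with this expansion is regular and efficient \citep[Lemmas 25.23 and 25.25]{vdV}. This proves (iii). \qed

\medskip\noindent\emph{Proof of Remark \ref{fitted}.}
The fitted frontier replaces $W_j$ by $W_j+\delta_j$. The $\delta_j$, together with the $w_j$, are independent of the $U_j$, and $\max_j|\delta_j|=O_P(n^{-\epsilon})$. Each term $e^{\zeta_kW_j/t}$ is multiplied by $e^{\zeta_k\delta_j/t}=1+O_P(n^{-\epsilon})$. So the averages used above, and their $t$--derivatives, change by $O_P(n^{-\epsilon})$.

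Greater accuracy is needed only for the sample means of $e^{\zeta_kW_j}$. These change by averages of $(e^{\zeta_k\delta_j}-1)e^{\zeta_kW_j}$. Given all the $\delta_j$ and $w_j$, these terms are independent and centered. Computing their conditional variance shows that $\sqrt N\,\bar\psi(1)$ and its pilot analogue also change by only $O_P(n^{-\epsilon})$. Steps 1--4 thus remain valid. \qed

\end{document}
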